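# The Iterates of the Chang–Hsu–Lin Decomposition Method Need Not Converge, Even with Short Projected Gradient Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang, Hsu, and Lin proved that all limit points of their decomposition method are stationary. We show that this cannot be improved to convergence of the iterates. For working sets of size two and any given positive line search parameters, we construct a quartic polynomial, convex on the feasible set, and an open set of initial points from which no run converges. This holds for all admissible step sizes, tie-breaking rules, and sub-problem solvers. The cause is the working set selection, because with Joachims' selection all runs on the same example converge. For larger even working sets we exhibit particular non-convergent runs. We also prove that, with working sets of size two, all runs converge on convex quadratic objectives, which include that of the support vector machine.

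## 1 Introduction

Training a support vector machine (SVM) on data with labels $a_i\in\{1,-1\}$ leads to the quadratic program

$$\min\ \tfrac12x^TQx-e^Tx,\qquad a^Tx=0,\quad 0\le x_i\le C,\quad i=1,\dots,n. \tag{1.1}$$

Here $e=(1,\dots,1)^T$, and $Q$ is positive semidefinite and usually too large to store. Decomposition methods [Osuna *et al.*, 1997; Joachims, 1998; Platt, 1998] therefore change at most $q$ variables, the working set, in each iteration.

Chang, Hsu, and Lin [1999] gave the first general convergence proof for such a method. They considered

$$\min f(x),\qquad x\in\Omega, \tag{1.2}$$

where $f$ is continuously differentiable and $\Omega$ is one of the sets

$$\{x\mid a^Tx=0,\ 0\le x_i\le C,\ i=1,\dots,n\}, \tag{1.3}$$

$$\{x\mid 0\le x_i\le C,\ i=1,\dots,n\}. \tag{1.4}$$

Their working set is the support of a solution of

$$\min\ \nabla f(x_k)^Td,\qquad x_k+d\in\Omega,\quad |\{i\mid d_i\ne0\}|\le q. \tag{1.5}$$

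Joachims ranks feasible directions by their slope, while (1.5) also takes into account how far one can move. The next iterate may be any point of the sub-problem that is as good as a projected gradient point, called the Cauchy point. Their Theorem 3.4 states that all limit points of $\{x_k\}$ are stationary.

Selections of this type were later shown to reach accuracy $\epsilon$ on (1.1) in $O(1/\epsilon)$ iterations [Hush and Scovel, 2003; List and Simon, 2007]. Joachims' selection and its relatives were analyzed by Lin [2001] and by List and Simon [2009]. Statements about limit points and function values do not tell us whether $\{x_k\}$ converges when the solution is not unique. For related methods it does. Examples are the coordinate methods of Luo and Tseng [1992] and Tseng and Yun [2009] under an error bound, and projected gradient and regularized Gauss–Seidel methods on semi-algebraic problems [Attouch *et al.*, 2013]. One would expect the same of (1.5), at least for convex polynomials and short steps.

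The closest negative results that we know are the following. Powell [1973] made exact cyclic minimization fail on non-convex functions. Bolte and Pauwels [2022] obtained non-convergent iterates for exact block minimization and exact line search on smooth convex functions. Bolte, Combettes, and Pauwels [2022] did the same for the Frank–Wolfe method under its standard step size rules. In several of their examples, as in ours, the iterates swing along a segment of solutions on the boundary. These convex functions are built by interpolating infinitely many level sets, and each is analyzed for a specified step size rule.

In this paper we give an explicit polynomial on which *every* implementation of the algorithm fails. We say that the algorithm uses *smallest working sets* if $q=2$ for (1.3), or $q=1$ for (1.4). For these sizes and any given positive line search parameters, we construct a quartic that is convex on $\Omega$ and grows quadratically away from its solution set. From a relatively open set of initial points, no run converges. This covers exact solution of the sub-problems as well as projected gradient steps with a small constant step size. The dimension of the example depends on the parameters.

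Section 2 describes the algorithm and the example. Section 3 proves non-convergence and shows that, for Cauchy steps, the path length on the example has the largest possible order. In Section 4 we obtain particular non-convergent runs for larger $q$, with $q$ even for (1.3). We also show there that Joachims' selection with smallest working sets converges on the example. Section 5 proves that, with smallest working sets, no convex quadratic example exists. Section 6 concludes.

## 2 The Algorithm and an Example

Fix parameters $\mu_1,\mu_2\in(0,1)$ and $\gamma_1,\gamma_2>0$. The algorithm of Chang *et al.* [1999] can be stated as follows.

**Step 1:** Choose $x_1\in\Omega$ and set $k=1$.

**Step 2:** Solve (1.5) and denote its optimal value by $-S(x_k)$. Stop if $S(x_k)=0$. Otherwise let $\Omega_k$ consist of the points of $\Omega$ that agree with $x_k$ outside the support of the solution.

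**Step 3:** Let $x_k(\alpha)$ be the projection of $x_k-\alpha\nabla f(x_k)$ onto $\Omega_k$. Choose $\alpha_k$ so that the Cauchy point $x_k^C\equiv x_k(\alpha_k)$ satisfies

$$f(x_k^C)\le f(x_k)+\mu_1\nabla f(x_k)^T(x_k^C-x_k). \tag{2.1}$$

In addition, either $\alpha_k\ge\gamma_1$, or $\alpha_k\ge\gamma_2\bar\alpha_k$ for some $\bar\alpha_k>0$ with

$$f(x_k(\bar\alpha_k))>f(x_k)+\mu_2\nabla f(x_k)^T(x_k(\bar\alpha_k)-x_k). \tag{2.2}$$

**Step 4:** Choose any $x_{k+1}\in\Omega_k$ with $f(x_{k+1})\le f(x_k^C)$. Increase $k$ and return to Step 2.

Backtracking supplies $\alpha_k$ if, for instance, $\mu_1\le\mu_2$ and $\gamma_2<1$. A *run* is any sequence that these steps permit. We write $f_k\equiv f(x_k)$, $\Delta_k\equiv f_k-f_{k+1}$, and $f^*\equiv\min_\Omega f$.

Lemmas 2.3 and 4.1 of Chang *et al.* [1999] give $\nabla f(x)^T(x-x')\le n^2S(x)$ for all $x,x'\in\Omega$. For (1.4) with $q=1$, this follows by summing over the coordinates. Hence, if $f$ is convex on $\Omega$,

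$$f(x)-f^*\le n^2S(x). \tag{2.3}$$

With smallest working sets, each step is a multiple of an *elementary direction*. These are the vectors $a_je_j-a_ie_i$, $i\ne j$, for (1.3), and $\pm e_i$ for (1.4), where $e_i$ is the $i$th unit vector. The *slope* and the *room* of an elementary direction $v$ are

$$h(x,v)\equiv-\nabla f(x)^Tv,\qquad r(x,v)\equiv\max\{\lambda\ge0\mid x+\lambda v\in\Omega\}.$$

Step 2 maximizes the product of the two. We will use only the following properties of a run.

**Definition 2.1** *Let $0<\beta\le1$. A sequence in $\Omega$ is a $\beta$-sequence if it continues as long as $S(x_k)>0$, and $x_{k+1}=x_k+\lambda_kv_k$ for elementary directions $v_k$ whose slopes $h_k$ and rooms $r_k$ at $x_k$ satisfy*

$$r_kh_k\ge\beta S(x_k)>0, \tag{2.4}$$

$$\Delta_k\ge\beta h_k\min\{r_k,h_k\}. \tag{2.5}$$

If $f$ is convex on $\Omega$, then $0<\lambda_k\le r_k$. Moreover, $f_k\to f^*$ along every infinite $\beta$-sequence. Indeed, $\Delta_k\to0$ and $r_k\le C$, so (2.5) forces $r_kh_k\to0$, and then (2.4) and (2.3) apply.

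**Lemma 2.2** *Suppose $v^T\nabla^2f(x)v\le L$, with $L>0$, for all $x\in\Omega$ and all elementary $v$. Then every run with smallest working sets is a $\beta$-sequence for*

$$\beta=\mu_1\min\{1,\ \gamma_1/2,\ 2\gamma_2(1-\mu_2)/L\}.$$

**Proof.** Step 2 gives $r_kh_k=S(x_k)$, which implies (2.4). The set $\Omega_k$ is a segment parallel to $v_k$, so

$$x_k(\alpha)=x_k+\min\{\alpha h_k/\|v_k\|^2,\ r_k\}\,v_k. \tag{2.6}$$

On this segment, $f(x_k+\lambda v_k)\le f_k-\lambda h_k+L\lambda^2/2$. Thus (2.2) implies $\bar\alpha_k/\|v_k\|^2>2(1-\mu_2)/L$. Since $\|v_k\|^2\le2$, both alternatives in Step 3 yield

$$\alpha_k/\|v_k\|^2\ge\beta/\mu_1. \tag{2.7}$$

Now (2.1) and Step 4 give $\Delta_k\ge\mu_1h_k\min\{\beta h_k/\mu_1,r_k\}$, and (2.5) follows. □

We now construct the example. Let $1/\delta$ be a large integer, $m\equiv\delta^{-3}$, and $C=1$. For (1.4), the variables are $t_1,\dots,t_m,u,y$, which we call the *main variables*. For (1.3), we give the main variables the label $1$ and add a variable $w$ with label $-1$. The equality constraint is then $w=\sigma$, where $\sigma\equiv\sum_it_i+u+y$. Define

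$$\bar t\equiv\frac1m\sum_{i=1}^mt_i,\qquad s\equiv\delta\bar t,\qquad p\equiv u-\delta s,\qquad \eta\equiv y-\frac12,\qquad D\equiv\sum_{i=1}^m(t_i-\bar t)^2.$$

In both cases the objective function is

$$f\equiv D+(s^2+p^2)(4+\eta^2)-2sp\eta. \tag{2.8}$$

It can also be written as

$$f=D+4s^2+3p^2+(p-s\eta)^2+p^2\eta^2. \tag{2.9}$$

The first three terms form a positive definite quadratic form in $(t,u)$. Hence $f^*=0$, the solution set is the segment on which $t=0$ and $u=0$, and $f$ grows quadratically with the distance from this segment.

**Lemma 2.3** *The function (2.8) is convex on a neighborhood of $\Omega$. It satisfies the assumption of Lemma 2.2 with $L=150$, independently of $\delta$.*

**Proof.** With $\psi(b,c)\equiv\frac12b^2(\frac{15}4+c^2)$, we have

$$f=D+\psi(s+p,1-y)+\psi(s-p,y),\qquad \nabla^2\psi=\begin{bmatrix}\frac{15}4+c^2&2bc\\2bc&b^2\end{bmatrix}.$$

The determinant is $b^2(\frac{15}4-3c^2)$, so $\psi$ is convex where $c^2\le5/4$. As $D$ is convex and the arguments of $\psi$ are affine, $f$ is convex where $-0.1\le y\le1.1$.

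On $\Omega$ we have $|s\pm p|\le2$. Along an elementary direction, $s\pm p$ changes at rate at most 3, and $y$ at rate at most 1. So each $\psi$ term has second derivative at most $\frac{19}4\cdot9+24+4<71$. The second derivative of $D$ is at most 4. □

We will also need the rooms in this example. On the main variables, an elementary direction has at most one entry $1$ and at most one entry $-1$. If it has an entry $-1$ there, its room is the value of the corresponding variable. Each main variable can be decreased or increased while the other main variables stay fixed, and the room for the increase is at least $1-\sigma$. Therefore, if $\sigma<1$, each main variable $\xi>0$ satisfies

$$-\frac{S(x)}{1-\sigma}\le\frac{\partial f}{\partial\xi}\le\frac{S(x)}{\xi}. \tag{2.10}$$

## 3 The Non-convergence Proof

The idea is as follows. To reach the optimal value, the algorithm must drive $s$ to zero. There are many variables $t_i$, and decreasing one of them typically scores only about $f/m$ in (1.5). The variable $y$ has a large room, so before $s$ can make progress, $y$ must be brought very near its best value. That value is approximately $u/s-\delta+\frac12$. The variable $u$ has a small room, so it is ignored for a while as $s$ falls, and then drops abruptly. Thus $u/s$ follows a sawtooth whose height does not shrink, and $y$ has to follow it.

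Through Theorem 3.5, $f$ is the function (2.8) and $\{x_k\}$ is a $\beta$-sequence. Constants in $O(\cdot)$ depend only on $\beta$, and $\delta$ is assumed to be below a threshold that depends only on $\beta$. A subscript $k$ denotes the value at $x_k$.

For $s>0$, let $z\equiv p/s$. Our potential function is, by (2.9),

$$R\equiv\frac f{s^2}-4=\frac D{s^2}+3z^2+(z-\eta)^2+z^2\eta^2. \tag{3.1}$$

The initial point will lie in

$$U\equiv\{x\in\Omega\mid s>0,\ R<\delta^2,\ f<\delta^{10}\}.$$

This set is relatively open in $\Omega$. It is nonempty, as it contains the point with $t_i=\delta^5$ for all $i$, $u=\delta^7$, and $y=1/2$.

Since $\partial s/\partial t_i=\delta^4$, the partial derivatives with respect to $y$, $u$, and $t_i$ are

$$g_y=2s^2(\eta-z+z^2\eta),\qquad g_u=2s(4z-\eta+\eta^2z),\qquad g_i=2(t_i-\bar t)+\delta^4G, \tag{3.2}$$

where $G\equiv2s(4+\eta^2-z\eta)-\delta g_u$.

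**Lemma 3.1** *At every point of $U$:*

*(a) $4s^2\le f\le5s^2$, $s\le\delta^5$, $|z|\le0.6\delta$, and $|\eta|\le2\delta$.*

*(b) $\delta s/3\le u\le2\delta s$, $s/(2\delta)\le t_i\le2s/\delta$, $y\ge1/4$, and $\sigma\le3/4$.*

*(c) $7s\le G\le9s$, and all partial derivatives of $f$ are $O(\delta s)$.*

*(d) $S(x)\ge7\delta^3s^2$.*

**Proof.** Each of the four nonnegative terms on the right of (3.1) is less than $\delta^2$. With $f<\delta^{10}$, this gives (a) and $|t_i-\bar t|\le\delta s$. Part (b) follows because $u=(\delta+z)s$, $\bar t=s/\delta$, and $\sum_it_i=s/\delta^4\le\delta$.

By (3.2), $g_u=O(\delta s)$, so $G=(8+O(\delta^2))s$, and (c) follows. For (d), take an index with $t_i\ge\bar t$. Then $g_i\ge7\delta^4s$, and (2.10) gives $S(x)\ge t_ig_i\ge7\delta^3s^2$. □

We call iteration $k$ *slow* if

$$s_{k+1}<s_k\quad\text{and}\quad h_k\le\frac{40}{\beta}\,\delta^4s_k. \tag{3.3}$$

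The next lemma shows that only slow iterations can increase $R$.

**Lemma 3.2** *Let $x_k\in U$.*

*(a) $s_{k+1}\ge s_k-2\delta^4h_k>0$ and $f_{k+1}\ge f_k/2$.*

*(b) If iteration $k$ is not slow, then $f_{k+1}/s_{k+1}^4\le f_k/s_k^4$ and $R_{k+1}\le R_k$.*

*(c) If $u_{k+1}<u_k$, then iteration $k$ is not slow and $R_{k+1}\le R_k-9\beta^3\delta^4$.*

**Proof.** Suppose $s_{k+1}<s_k$. Then the step decreases one variable $t_i$ by $\lambda_k$ and leaves the other $t_j$ unchanged. Along this direction, $D$ is a quadratic with leading coefficient $1-1/m\ge1/2$, and $f-D$ is convex. Hence

$$f_k>f_{k+1}\ge f_k-\lambda_kh_k+\lambda_k^2/2.$$

So $\lambda_k\le2h_k$ and $s_{k+1}=s_k-\delta^4\lambda_k\ge s_k-2\delta^4h_k$. The last bound is trivial if $s_{k+1}\ge s_k$. By Lemma 3.1(c), it implies $s_{k+1}\ge(1-O(\delta^5))s_k>0$. Then (2.9) gives $f_{k+1}\ge4s_{k+1}^2\ge3s_k^2\ge f_k/2$. This proves (a).

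Part (b) is clear if $s_{k+1}\ge s_k$. Otherwise $\theta\equiv h_k/s_k>40\delta^4/\beta$, and $r_k=t_i\ge h_k$ by Lemma 3.1(b) and (c). From (2.5), $f_k\le5s_k^2$, and (a),

$$\frac{f_{k+1}}{f_k}\le1-\frac{\beta\theta^2}5\le1-8\delta^4\theta\le(1-2\delta^4\theta)^4\le\Big(\frac{s_{k+1}}{s_k}\Big)^4\le\Big(\frac{s_{k+1}}{s_k}\Big)^2.$$

Both claims of (b) follow.

In (c), no $t_i$ decreases, so $s_{k+1}\ge s_k$. Also $r_k=u_k$. By (2.4) and Lemma 3.1,

$$h_k\ge\frac{7\beta\delta^3s_k^2}{2\delta s_k}\ge3\beta\delta^2s_k,\qquad r_k\ge\frac{\delta s_k}3\ge3\beta\delta^2s_k.$$

Thus (2.5) gives $\Delta_k\ge9\beta^3\delta^4s_k^2$, and $R_{k+1}\le R_k-\Delta_k/s_k^2$ completes the proof. □

At a slow iteration, the selection rule forces $R$ to be almost a function of $y$ alone.

**Lemma 3.3** *If $x_k\in U$ and iteration $k$ is slow, then*

$$\eta_k=O(\delta^2),\qquad R_k=3\eta_k^2+O(\delta^5),\qquad R_{k+1}\le R_k+O(\delta^8).$$

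**Proof.** The room $r_k$ is the value of some $t_i$, so $r_k\le2s_k/\delta$. By (2.4) and (3.3),

$$S(x_k)\le r_kh_k/\beta=O(\delta^3s_k^2).$$

We insert this in (2.10) and use Lemma 3.1(a) and (b). At $x_k$ we obtain

$$|g_y|=O(\delta^3s^2),\qquad|g_u|=O(\delta^2s),\qquad|g_i|=O(\delta^4s).$$

As $z^2\eta$ and $\eta^2z$ are $O(\delta^3)$ and $G=O(s)$, the formulas (3.2) yield

$$\eta-z=O(\delta^3),\qquad4z-\eta=O(\delta^2),\qquad t_i-\bar t=O(\delta^4s).$$

The first two relations show that $z$ and $\eta$ are $O(\delta^2)$, and hence that $z^2-\eta^2=O(\delta^5)$. The third shows that $D/s^2=O(m\delta^8)=O(\delta^5)$. Now (3.1) gives $R_k=3\eta_k^2+O(\delta^5)$.

Finally, Lemma 3.2(a) and (3.3) give $s_{k+1}\ge(1-O(\delta^8))s_k$. Therefore

$$R_{k+1}+4\le f_k/s_{k+1}^2\le(R_k+4)(1+O(\delta^8)),$$

which is the last claim. □

**Lemma 3.4** *If $x_1\in U$, then the sequence is infinite, stays in $U$, and satisfies $f_k\to0$. Moreover, for $k<l$:*

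*(a) If $f_l\le f_k/2$, one of the iterations $k,\dots,l-1$ is slow.*

*(b) If $f_l\le f_k/50$, one of the iterations $k,\dots,l-1$ decreases $u$.*

**Proof.** Let $x_k\in U$. The sequence continues by Lemma 3.1(d), and we have $s_{k+1}>0$ and $f_{k+1}<f_k$. If the iteration is slow, then $R_{k+1}=O(\delta^4)<\delta^2$ by Lemma 3.3. Otherwise $R_{k+1}\le R_k$. So $x_{k+1}\in U$, and $f_k\to0$ by the remark after Definition 2.1.

On $U$ we have $16/f\le f/s^4\le25/f$. If none of the iterations is slow, Lemma 3.2(b) gives $16/f_l\le25/f_k$, so $f_l>f_k/2$. This proves (a).

On $U$ we also have $\delta^2f/45\le u^2\le\delta^2f$. If $u_l\ge u_k$, then $f_l\ge f_k/45$. This proves (b). □

These lemmas combine to give the main result.

**Theorem 3.5** *For each $\beta\in(0,1]$ and all sufficiently small $\delta$ with $1/\delta$ an integer, every $\beta$-sequence for (2.8) that starts in $U$ is infinite and satisfies*

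$$\limsup_{k\to\infty}y_k-\liminf_{k\to\infty}y_k\ge\beta^3\delta^4, \tag{3.4}$$

$$\sum_{j<k}\|x_{j+1}-x_j\|\ge\beta^3\delta^4\Big\lfloor\log_{3200}\frac{f_1}{f_k}\Big\rfloor. \tag{3.5}$$

*In particular, let $\mu_1,\mu_2\in(0,1)$ and $\gamma_1,\gamma_2>0$ be given. For each of the forms (1.3) and (1.4), there is a problem with a quartic objective, convex on $\Omega$, and a nonempty relatively open set $U\subset\Omega$ from which no run with smallest working sets converges.*

**Proof.** Fix any index $k_0$. Let $k_1$, $k_2$, $k_3$ be the first indices with

$$f_{k_1}\le f_{k_0}/2,\qquad f_{k_2}\le f_{k_1}/50,\qquad f_{k_3}\le f_{k_2}/2.$$

One iteration at most halves $f$, so $f_{k_3}\ge f_{k_0}/1600$. By Lemma 3.4, some iteration $l\in[k_1,k_2)$ decreases $u$, and both $[k_0,k_1)$ and $[k_2,k_3)$ contain slow iterations.

Let $j$ be the last slow iteration before $l$, and let $j'$ be the first one after $l$. Iteration $j$ raises $R$ by at most $O(\delta^8)$. Iteration $l$ lowers it by at least $9\beta^3\delta^4$. No iteration strictly between $j$ and $j'$ raises it. Applying Lemma 3.3 at $j$ and at $j'$, we get

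$$3(\eta_j^2-\eta_{j'}^2)=R_j-R_{j'}+O(\delta^5)\ge9\beta^3\delta^4-O(\delta^5)\ge3\beta^3\delta^4.$$

Since $|\eta_j+\eta_{j'}|\le1$, it follows that $|y_j-y_{j'}|\ge\beta^3\delta^4$. As $k_0$ is arbitrary, this proves (3.4).

We have shown that $y$ moves by at least $\beta^3\delta^4$ during any interval in which $f$ falls by a factor of 1600. Cut the sequence into consecutive shortest intervals of this kind. In each of them $f$ falls by a factor of at most 3200, so (3.5) follows.

For the last statement, take $\beta$ from Lemma 2.2 with $L=150$. This $\beta$ does not depend on $\delta$, so $\delta$ can be chosen afterwards. □

Because of the factor $\beta$ in (2.4), the theorem also covers methods that solve (1.5) only to within a prescribed constant factor. For Cauchy steps, the logarithmic order in (3.5) is the largest possible.

**Proposition 3.6** *Let $f$ be any continuously differentiable function that is convex on $\Omega$. For every working set size $q$, a run with $x_{j+1}=x_j^C$ for all $j$ satisfies, as long as $f_k>f^*$,*

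$$\sum_{j<k}\|x_{j+1}-x_j\|\le\frac{C\sqrt q\,n^2}{\mu_1}\ln\frac{f_1-f^*}{f_k-f^*}.$$

**Proof.** Let $d^*$ be the chosen solution of (1.5) at $x_j$. Put $d^C\equiv x_j^C-x_j$ and $\theta\equiv\|d^C\|/(C\sqrt q)\le1$. Then $x_j+\theta d^*\in\Omega_j$ and $\|\theta d^*\|\le\|d^C\|$.

The vector $d^C$ minimizes $2\alpha_j\nabla f(x_j)^Td+\|d\|^2$ subject to $x_j+d\in\Omega_j$. Hence $\nabla f(x_j)^Td^C\le-\theta S(x_j)$. By (2.1) and (2.3),

$$\frac{\mu_1\theta}{n^2}\le\frac{\Delta_j}{f_j-f^*}\le\ln\frac{f_j-f^*}{f_{j+1}-f^*}.$$

Summing over $j$ gives the result. □

## 4 Larger Working Sets and Joachims' Selection

For larger working sets we prove a weaker statement, which uses symmetric initial points and a particular way of breaking ties.

**Corollary 4.1** *Let the parameters and $q$ be given, with $q$ even in the case (1.3). There are a problem with a quartic objective convex on $\Omega$, an initial point, and a tie-breaking rule for (1.5) with the following property. If Step 4 always returns either the Cauchy point or the exact minimizer on $\Omega_k$, the iterates do not converge.*

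**Proof.** Let $f$, $S$, and $U$ refer to the example of Theorem 3.5 for (1.4) with working sets of size one. Take $q$ copies of its variables and minimize

$$F(x^1,\dots,x^q)\equiv f(x^1)+\dots+f(x^q).$$

For (1.3), give half of the copies the label $1$ and the others the label $-1$. Any vector with $q$ equal blocks then satisfies the equality constraint.

Suppose the current point is $(x,\dots,x)$ with $x\in U$. Each nonzero component of a feasible $d$ in (1.5) contributes at most $S(x)$ to $-\nabla F^Td$. Let $v$ be the first maximizer of $r(x,v)h(x,v)$ in a fixed order. Then $r(x,v)\,(v,\dots,v)$ attains the bound $qS(x)$, and we select this solution.

Without the equality constraint, the projection in Step 3 splits into $q$ identical problems, and so does the exact minimization. Their solutions are unique, since $f$ is a strictly convex quadratic on each coordinate line through a point of $U$. The resulting points have equal blocks, so they also solve the problems with the equality constraint.

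Finally, conditions (2.1) and (2.2) for $F$ are those for $f$ multiplied by $q$. Hence the blocks stay equal and each follows a run for $f$. Theorem 3.5 applies to that run. □

We next show that the failure in Theorem 3.5 is due to (1.5). With smallest working sets, Joachims' selection maximizes $h(x_k,v)$ over the elementary directions with $r(x_k,v)>0$. It stops if none of them has positive slope.

**Proposition 4.2** *Replace Step 2 by this selection and keep Steps 3 and 4. For the function (2.8), every run from every initial point has finite length and converges to a solution.*

**Proof.** Here $c$ and $K$ denote positive constants independent of $k$. For fixed $y$, $f$ is a quadratic form in $\zeta\equiv(t,u)$, and $f\ge c\|\zeta\|^2$. Since $\zeta^T\nabla_\zeta f=2f$, at a point with $f>0$ some positive component of $\zeta$ has partial derivative at least $2f/\|\zeta\|_1\ge c\sqrt f$. Thus the method stops only at a solution, and $h_k\ge c\sqrt{f_k}$.

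The proofs of (2.5)–(2.7) did not use the selection rule. If $r_k\ge\min\{\beta,1/L\}h_k$, then (2.5) gives $\Delta_k\ge cf_k$. Otherwise (2.6) and (2.7) show that $x_k^C=x_k+r_kv_k$. As $r_k<h_k/L$, this endpoint is the unique minimizer on $\Omega_k$, so Step 4 returns it. We call such a step *full*.

We count consecutive full steps as Lacoste-Julien and Jaggi [2015] count swap steps. For (1.3), a full step adds one of the $n$ numbers $t_1,\dots,t_m,u,y,1-w$ to another and sets the first to zero. For (1.4), it sets a variable to 0 or 1. In both cases, consecutive full steps can visit at most $n^n$ points. No point is visited twice, because $f$ decreases strictly. Hence $f_k$ tends to zero geometrically.

By (2.8) and (2.9), $|g_y|\le2(s^2+p^2)\le f$ on $\Omega$. For large $k$ this is less than $h_k$, so $v_k$ changes a component of $\zeta$. Therefore $\lambda_k\le\|\zeta_k\|+\|\zeta_{k+1}\|\le K\sqrt{f_k}$, which is summable. □

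## 5 Convex Quadratic Formulations

In this section $f(x)=\frac12x^TQx-b^Tx$, where $Q$ is positive semidefinite and may be singular. We show that every $\beta$-sequence converges. The letter $K$ denotes constants that depend only on $Q$, $b$, $\Omega$, and $\beta$.

Call iteration $k$ *free* if $r_k>h_k$. By (2.5), a free iteration satisfies $h_k^2\le\Delta_k/\beta$. Every iteration satisfies

$$\|x_{k+1}-x_k\|\le K\sqrt{\Delta_k}. \tag{5.1}$$

Indeed, if the iteration is not free, then $\lambda_k^2\le r_kh_k\le\Delta_k/\beta$. If it is free and $v_k^TQv_k>0$, then $\Delta_k>0$ implies $\lambda_k\le2h_k/(v_k^TQv_k)$. If $v_k^TQv_k=0$, then $Qv_k=0$ and $\Delta_k=\lambda_kb^Tv_k$, so $\lambda_k^2\le C\Delta_k/(b^Tv_k)$. There are finitely many elementary directions, and (5.1) follows.

**Lemma 5.1** *Let $P_V$ be the orthogonal projection onto a subspace $V$ spanned by elementary directions. If $x,x'\in\Omega$ and $x'-x\in V$, then*

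$$f(x)-f(x')\le K\|P_V\nabla f(x)\|^2.$$

**Proof.** There are finitely many such subspaces, so we may fix $V$. Let $N\equiv V\cap\ker Q$. Then $P_N\nabla f(x)=-P_Nb$ for all $x$. If this vector is nonzero, $\|P_V\nabla f\|$ is bounded away from zero, and the claim holds because $f$ is bounded on $\Omega$.

Otherwise $f$ is constant along $N$, and $d^TQd\ge\kappa\|d\|^2$ on $V\cap N^\perp$ for some $\kappa>0$. Let $d$ be the component of $x'-x$ in $V\cap N^\perp$. Then

$$f(x)-f(x')\le-\nabla f(x)^Td-\frac\kappa2\|d\|^2\le\frac{\|P_V\nabla f(x)\|^2}{2\kappa}.\qquad\square$$

The next proof uses induction on the number of directions. This device comes from the study of products of projections taken in arbitrary order; see Güntürk and Thao [2019]. For a set $I$ of iterations, let $\Delta(I)\equiv\sum_{k\in I}\Delta_k$.

**Lemma 5.2** *Every finite interval $I$ of free iterations satisfies $\sum_{k\in I}\sqrt{\Delta_k}\le K\sqrt{\Delta(I)}$.*

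**Proof.** We prove the bound, with a constant $K_j$, for intervals that use at most $j$ different directions. The case $j=0$ is trivial.

Suppose $I$ uses exactly $j$ directions, and let $V$ be their span. Starting from the left, cut $I$ into shortest intervals $I_1,\dots,I_M$ that each use all $j$ directions, followed by a remainder $I'$ that uses fewer. Without its last iteration, $I_l$ also uses fewer than $j$ directions. Hence

$$\sum_{k\in I_l}\sqrt{\Delta_k}\le(K_{j-1}+1)\sqrt{\Delta(I_l)}. \tag{5.2}$$

Let $x$ be the first iterate of $I_l$. Each of the $j$ directions equals $v_k$ for some $k\in I_l$. By (5.1) and (5.2),

$$|\nabla f(x)^Tv_k|\le h_k+\|Qv_k\|\,\|x_k-x\|\le K\sqrt{\Delta(I_l)}.$$

So $\|P_V\nabla f(x)\|^2\le K\Delta(I_l)$.

Let $E_l\equiv\Delta(I_l\cup\dots\cup I_M\cup I')$. All steps in $I$ lie in $V$, so Lemma 5.1 gives $E_l\le K\Delta(I_l)$, where we may assume $K>1$. Thus

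$$E_{l+1}=E_l-\Delta(I_l)\le(1-1/K)E_l,$$

and $\Delta(I_l)\le E_l\le(1-1/K)^{l-1}\Delta(I)$. We now sum (5.2) over $l$ and apply the induction hypothesis to $I'$. This gives $K_j$. □

**Theorem 5.3** *Let $f$ be a convex quadratic function, for example that of (1.1). Then every run with smallest working sets has finite length and converges to a solution.*

**Proof.** By Lemma 2.2, the run is a $\beta$-sequence for some $\beta$. If iteration $k$ is not free, (2.3)–(2.5) give

$$\Delta_k\ge\beta r_kh_k\ge\beta^2(f_k-f^*)/n^2.$$

After $j$ such iterations, the gap $f_k-f^*$ is therefore at most $\epsilon_j\equiv(1-\beta^2/n^2)^j(f_1-f^*)$.

Consider the free iterations that follow, together with the next iteration that is not free, if there is one. By (5.1) and Lemma 5.2, their total length is at most $K\sqrt{\epsilon_j}$. For an infinite interval of free iterations, we apply the lemma to its finite initial parts. Since $\sum_{j\ge0}\sqrt{\epsilon_j}<\infty$, the run has finite length. Its last point or limit is a solution by (2.3) and the remark after Definition 2.1. □

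## 6 Conclusion

The limit point theorem of Chang, Hsu, and Lin cannot be strengthened to convergence of the iterates, even for quartic polynomials that are convex on the feasible set and grow quadratically. With smallest working sets, no choice within Steps 3 and 4 repairs the failure on our example, whereas Joachims' selection does. For convex quadratic objectives and smallest working sets, the stronger conclusion holds.

We have not settled the case of cubic polynomials that are convex on $\Omega$. For larger working sets we have only exhibited particular non-convergent runs, and we do not know whether some example defeats all runs.
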